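\documentclass[12pt,a4paper]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bO}{\mathbf{O}}

\title{L.S.D. of sample covariances of sums of separable matrices:\\ a short proof}
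\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=\frac1nXX^*$ with $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$, where the $Z_r$ are $p\times n$ matrices of independent standardized innovations and $\{A_r\}$, $\{B_r\}$ are two commuting families of p.s.d.\ matrices. Hazarika and Paul showed that $S_n$ has a limiting spectral distribution (L.S.D.) when $p/n\to c\in(0,\infty)$ and the joint spectral distributions of the two families converge, and they described it by a system of $K$ equations. We give a short, self-contained proof of this theorem in its full generality. The equations are derived directly, by exchanging one innovation entry at a time with an independent copy. No Gaussian comparison, truncation of innovations, bound on quadratic forms or fixed point theorem is needed. The same proof works when the $2+\eta_0$ moment assumption is weakened to Lindeberg's condition.
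\end{abstract}

\section{Introduction}

The spectra of sample covariance matrices built from separable data $A^{1/2}ZB^{1/2}$ are well understood in high dimensions. The L.S.D. was found by \citet{Zhang}. Its support and density were examined by \citet{PS} and \citet{CH}, and the fluctuations of linear spectral statistics by \citet{BLP}.

If rows index space and columns index time, separability forces a single temporal pattern on all spatial scales. To allow interaction between the two, \citet{HP} considered a sum of $K$ independent separable matrices, for which
$$\operatorname{Var}(vec(X))=\sum_{r=1}^KB_r^T\otimes A_r .$$
Their main result, Theorem 4.1 of that paper, identifies the L.S.D. when each of the families $\{A_r\}$, $\{B_r\}$ commutes. It asks only for $2+\eta_0$ moments of the innovations, and the operator norms of $A_r,B_r$ may be unbounded. A CLT for this model is given in \citet{HP2}.

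The proof in \citet{HP} first treats diagonal $A_r,B_r$ by removing one column at a time and estimating quadratic forms. It reaches the non-diagonal case through a Gaussian matrix, using Lindeberg's replacement principle and a bound on the largest eigenvalue. The innovations are truncated, centered and rescaled, a second limit removes a spectral truncation, and uniqueness is based on the Earle--Hamilton theorem. The closest related works also pass through the Gaussian case. \citet{MWY} study independent columns, and handle a non-diagonal $B$ by Lindeberg's principle. \citet{Deitmar} obtains rates for sums $\sum_rA_rZB_r$ without any commutativity, assuming sixth moments, bounded norms and some non-degeneracy. His proof combines Stein's lemma, a stability estimate and a universality argument.

In this manuscript, we prove the theorem of \citet{HP} without that detour. A non-diagonal $B_r$ destroys the independence of the columns of $X$. However, $X$ is always a sum of $Kpn$ independent matrices of rank at most one, one for each innovation entry. Exchanging one summand with an independent copy, and applying the resolvent identity twice, gives the equations for the resolvent and its dual together. The eigenvectors of $A_r,B_r$ play no role, and the error is small as soon as Lindeberg's condition holds. Uniqueness follows from the Cauchy--Schwarz inequality, and existence from the Bolzano--Weierstrass theorem.

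The individual devices are known, and our contribution is to show that they suffice. Approximate integration by parts for resolvents goes back to \citet{KKP}. Resampling one summand is Stein's method of exchangeable pairs, applied to matrices by \citet{Mackey} and recently used for Gaussian comparison by \citet{Tropp}. The identity that we derive is an approximate matrix Dyson equation in the sense of \citet{AEK}. The semi-metric in our uniqueness proof appears in \citet{Louart} and \citet{Chouard}. The Cauchy--Schwarz argument behind it, like truncation at a slowly growing level, goes back to \citet{SB}. Concentration through rank bounds is as in \citet{GL}.

Section \ref{sec:established} records the two standard theorems that we quote, and Section \ref{sec:model} fixes the model. Section \ref{sec:main} states and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:lindeberg} weakens the moment assumption. The concentration bound and the resampling computation are in Appendices \ref{app:basic} and \ref{app:DE}.

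\section{Some established results}\label{sec:established}

Let $\R_+=[0,\infty)$ and $\C_+=\{z:\Im z>0\}$. The Stieltjes transform of a finite measure $\nu$ is $s_\nu(z)=\int(t-z)^{-1}d\nu(t)$, $z\in\C_+$, and it determines $\nu$. The \textbf{continuity theorem} below is the usual consequence of Helly's selection theorem and the identity theorem; see Appendix B of \citet{BS}.

\begin{theorem}\label{thm:stieltjes}
Let $\nu_n$ be measures on $\R_+$ with uniformly bounded masses. Suppose that $s_{\nu_n}(z)$ converges for all $z$ in a dense subset of $\C_+$. Then $\nu_n$ converges vaguely to a finite measure $\nu$ on $\R_+$, and $s_{\nu_n}\to s_\nu$ on $\C_+$. If $\nu_n$ and $\nu$ are probability measures, then $\nu_n\xrightarrow{d}\nu$.
\end{theorem}

The \textbf{bounded differences inequality} is from \citet{McD}.

\begin{theorem}\label{thm:mcd}
Let $f$ be a real measurable function of $m$ independent random vectors, which changes by at most $d$ when any one of them is changed. Then $\mathbb{P}(|f-\E f|\ge t)\le2\exp(-2t^2/(md^2))$ for $t>0$.
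\end{theorem}

\section{Model and preliminaries}\label{sec:model}

Fix $K\in\mathbb{N}$, and write $[K]=\{1,\dots,K\}$. The operator, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $r\in[K]$, let $Z_r=(z_{ij}^{(r)})\in\C^{p\times n}$ be random \emph{innovation matrices}, and let $A_r\in\C^{p\times p}$, $B_r\in\C^{n\times n}$ be p.s.d.\ \emph{scaling matrices}. All of these, and $p$, depend on $n$. Put
\begin{equation}\label{eq:model}
X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},\qquad S_n=\frac1nXX^*,\qquad\tilde S_n=\frac1nX^*X,
\end{equation}
and let $F^{S_n}$ be the empirical distribution of the eigenvalues of $S_n$.

\begin{definition}
If the $A_r$ commute, take a common orthonormal eigenbasis, and let $\bl_i\in\R_+^K$ list the eigenvalues of $A_1,\dots,A_K$ on its $i^{th}$ vector. Their joint empirical spectral distribution is $H_n=\frac1p\sum_i\delta_{\bl_i}$. That of commuting $B_1,\dots,B_K$ is denoted by $G_n$.
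\end{definition}

\begin{definition}
For $z\in\C_+$, let $Q=(S_n-zI)^{-1}$, $\tilde Q=(\tilde S_n-zI)^{-1}$ and $s_n(z)=\frac1p\tr Q$. The deterministic vectors $\bh_n(z),\bg_n(z)\in\C^K$ have coordinates
$$h_{rn}(z)=\frac1p\,\E\tr(A_rQ),\qquad g_{rn}(z)=\frac1n\,\E\tr(B_r\tilde Q).$$
\end{definition}

\begin{definition}
Let $w$ be the square root of $z$ with $\beta:=\Im w>0$, and set
\begin{equation}\label{eq:dilation}
W=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad R=(W-wI)^{-1}=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.
\end{equation}
Since $R=(W+wI)(W^2-zI)^{-1}$ and $W^2=\diag(S_n,\tilde S_n)$, we have $R_{11}=wQ$ and $R_{22}=w\tilde Q$.
\end{definition}

\begin{remark}\label{rem:ST}
By the spectral theorem, $h_{rn}$ and $g_{rn}$ are Stieltjes transforms of measures on $\R_+$ with masses $\frac1p\tr A_r$ and $\frac1n\tr B_r$. In particular $\Im(zg_{rn}(z))\ge0$, because $\Im\frac z{t-z}=\frac{t\,\Im z}{|t-z|^2}$.
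\end{remark}

\section{L.S.D. under commutativity of scaling matrices}\label{sec:main}

Given $z\in\C_+$, $\bx\in\C_+^K$ and a probability measure $\mu$ on $\R_+^K$, write
$$\bO(z,\bx,\mu)=\int\frac{\bl\,d\mu(\bl)}{-z(1+\bl^T\bx)}.$$

\begin{theorem}[\citealp{HP}]\label{thm:main}
Assume the following.
\begin{enumerate}
\item[\textbf{T1}] $c_n:=p/n\to c\in(0,\infty)$.
\item[\textbf{T2}] For each $n$, the $Kpn$ variables $z_{ij}^{(r)}$ are independent, with $\E z_{ij}^{(r)}=0$ and $\E|z_{ij}^{(r)}|^2=1$. Moreover, $\sup_{i,j,r,n}\E|z_{ij}^{(r)}|^{2+\eta_0}<\infty$ for some $\eta_0>0$.
\item[\textbf{T3}] $A_1,\dots,A_K$ commute, and $B_1,\dots,B_K$ commute.
\item[\textbf{T4}] $H_n\xrightarrow{d}H$ and $G_n\xrightarrow{d}G$, where $H,G$ are non-random probability measures on $\R_+^K$ with no marginal equal to $\delta_0$.
\item[\textbf{T5}] For some $C_0$ and all large $n$, $\frac1p\tr A_r\le C_0$ and $\frac1n\tr B_r\le C_0$ for every $r\in[K]$.
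\end{enumerate}
Then for each $z\in\C_+$ the equation
\begin{equation}\label{eq:h}
\bh=\int\frac{\bl\,dH(\bl)}{-z(1+\bl^T\bO(z,c\bh,G))}
\end{equation}
has exactly one solution $\bh=\bh(z)$ in $\C_+^K$, and each coordinate of $\bh(\cdot)$ is the Stieltjes transform of a finite measure on $\R_+$. Almost surely, $F^{S_n}\xrightarrow{d}F$, where $F$ is the probability measure with
\begin{equation}\label{eq:s}
s_F(z)=\int\frac{dH(\bl)}{-z(1+\bl^T\bO(z,c\bh(z),G))}.
\end{equation}
\end{theorem}

\begin{remark}
Uniqueness at each $z$ implies uniqueness among Stieltjes transforms. As in \citet[Remark 4.1]{HP}, we treat the scaling matrices as non-random. Random ones that are independent of the innovations and satisfy \textbf{T3}--\textbf{T5} almost surely are covered by conditioning on them, since $F$ depends only on $(c,H,G)$.
\end{remark}

\subsection{Sketch of the proof}

Theorem \ref{thm:unique} shows that (\ref{eq:h}) has at most one solution. Theorem \ref{thm:DE} gives approximate equations for $\E Q$ and $\E\tilde Q$. Theorem \ref{thm:exist} deduces that every limit point of $\bh_n(z)$ solves (\ref{eq:h}), which gives existence and convergence together. The last two results use a slowly growing bound on the scaling matrices, which is removed in Section \ref{sec:general}.

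The higher moments in \textbf{T2} enter only through the number
\begin{equation}\label{eq:eps}
\varepsilon_n=\frac1{\sqrt n}+\frac1n\sum_{r,i,j}\E\,\psi\bigg(\frac{|z_{ij}^{(r)}|}{\sqrt n}\bigg),\qquad\text{where }\psi(t)=\min(t^2,t^3).
\end{equation}
With $\eta=\min(\eta_0,1)$ we have $\psi(t)\le t^{2+\eta}$, so $\varepsilon_n=O(n^{-\eta/2})\to0$. Set $\tau_n=\varepsilon_n^{-1/5}$. Then $\tau_n\to\infty$ and $\tau_n^4\varepsilon_n\to0$. From now on, $n$ is so large that $\tau_n\ge1$ and the bounds in \textbf{T5} hold. The temporary assumption is the following.
\begin{enumerate}
\item[\textbf{A1}] $\|A_r\|\le\tau_n$ and $\|B_r\|\le\tau_n$ for every $r\in[K]$.
\end{enumerate}

\subsection{Uniqueness of solution}

For $\zeta\in\C_+\cup\{1\}$, a probability measure $\mu$ on $\R_+^K$ and $\bx,\by\in\C_+^K$, define
$$\Phi_{\zeta,\mu}(\bx)=-\int\frac{\bl\,d\mu(\bl)}{\zeta+\bl^T\bx},\qquad\rho(\bx,\by)=\max_{r\in[K]}\frac{|x_r-y_r|}{\sqrt{\Im x_r\,\Im y_r}}.$$
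The denominator $\zeta+\bl^T\bx$ never vanishes, and the $r^{th}$ integrand has modulus at most $1/\Im x_r$. Since $z\bO(z,c\bh,G)=\Phi_{1,G}(c\bh)$, equation (\ref{eq:h}) reads
\begin{equation}\label{eq:fixed}
\bh=\Phi_{z,H}\big(\Phi_{1,G}(c\bh)\big).
\end{equation}

\begin{lemma}\label{lem:phi}
Suppose that no marginal of $\mu$ is $\delta_0$, and let $\Phi=\Phi_{\zeta,\mu}$.
\begin{enumerate}
\item[(1)] $\Phi$ maps $\C_+^K$ into itself.
\item[(2)] If $\mu_n\xrightarrow{d}\mu$ and $\bx_n\to\bx\in\C_+^K$, then $\Phi_{\zeta,\mu_n}(\bx_n)\to\Phi(\bx)$.
\item[(3)] $\rho(\Phi(\bx),\Phi(\by))\le\rho(\bx,\by)$, with strict inequality if $\Im\zeta>0$ and $\bx\ne\by$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from
\begin{equation}\label{eq:im}
\Im\Phi_r(\bx)=\int\frac{\lambda_r(\Im\zeta+\bl^T\Im\bx)}{|\zeta+\bl^T\bx|^2}\,d\mu(\bl)>0.
\end{equation}
For (2), the integrand is bounded and jointly continuous on $\R_+^K\times U$, where $U\subset\C_+^K$ is a compact neighborhood of $\bx$, and $\mu_n\otimes\delta_{\bx_n}\xrightarrow{d}\mu\otimes\delta_\bx$.

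For (3), let $\rho=\rho(\bx,\by)$. By Cauchy--Schwarz,
$$|\bl^T(\bx-\by)|\le\rho\sum_{s=1}^K\lambda_s\sqrt{\Im x_s\,\Im y_s}\le\rho\sqrt{\bl^T\Im\bx}\,\sqrt{\bl^T\Im\by}.$$
By Cauchy--Schwarz again,
$$|\Phi_r(\bx)-\Phi_r(\by)|\le\int\frac{\lambda_r|\bl^T(\bx-\by)|\,d\mu}{|\zeta+\bl^T\bx|\,|\zeta+\bl^T\by|}
\le\rho\bigg(\int\frac{\lambda_r\,\bl^T\Im\bx\,d\mu}{|\zeta+\bl^T\bx|^2}\bigg)^{1/2}\bigg(\int\frac{\lambda_r\,\bl^T\Im\by\,d\mu}{|\zeta+\bl^T\by|^2}\bigg)^{1/2}.$$
By (\ref{eq:im}), the last two integrals are at most $\Im\Phi_r(\bx)$ and $\Im\Phi_r(\by)$, and they are strictly smaller if $\Im\zeta>0$. Take the maximum over $r$.
\end{proof}

\begin{theorem}\label{thm:unique}
\textbf{(Uniqueness):} For each $z\in\C_+$, equation (\ref{eq:h}) has at most one solution in $\C_+^K$.
\end{theorem}

\begin{proof}
Suppose that $\bh\ne\bh'$ both solve (\ref{eq:fixed}). Then $\by=\Phi_{1,G}(c\bh)$ and $\by'=\Phi_{1,G}(c\bh')$ are distinct. Lemma \ref{lem:phi} gives $\rho(\bh,\bh')<\rho(\by,\by')\le\rho(c\bh,c\bh')=\rho(\bh,\bh')$, a contradiction.
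\end{proof}

\subsection{Existence of solution under A1}

\begin{theorem}\label{thm:DE}
\textbf{(Deterministic equivalent):} Fix $z\in\C_+$. Under \textbf{T1}, \textbf{T2} and \textbf{A1}, the two inverses below exist, and
$$\bigg\|\E Q+\Big(zI+z\sum_{r=1}^Kg_{rn}A_r\Big)^{-1}\bigg\|_*+\bigg\|\E\tilde Q+\Big(zI+zc_n\sum_{r=1}^Kh_{rn}B_r\Big)^{-1}\bigg\|_*\le Cn\tau_n^3\varepsilon_n,$$
where $C$ depends only on $z$, $K$ and $\sup_nc_n$.
\end{theorem}

The proof is in Appendix \ref{app:DE}. It does not use commutativity.

\begin{theorem}\label{thm:exist}
\textbf{(Existence of solution under A1):} Fix $z\in\C_+$. Under \textbf{T1}--\textbf{T5} and \textbf{A1}, $\bh_n(z)$ converges to a solution $\bh(z)\in\C_+^K$ of (\ref{eq:h}), and $\E s_n(z)$ converges to the right side of (\ref{eq:s}).
\end{theorem}

\begin{proof}
In Theorem \ref{thm:DE}, take traces against $A_r/p$, $zB_r/n$ and $I/p$. The errors are $O(\tau_n^4\varepsilon_n)=o(1)$, and \textbf{T3} turns the traces into integrals. With $\by_n=z\bg_n(z)$, this gives
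\begin{align}
\bh_n&=-\int\frac{\bl\,dH_n(\bl)}{z+\bl^T\by_n}+o(1),\label{eq:a}\\
\by_n&=-\int\frac{\bt\,dG_n(\bt)}{1+c_n\bt^T\bh_n}+o(1),\label{eq:b}\\
\E s_n&=-\int\frac{dH_n(\bl)}{z+\bl^T\by_n}+o(1).\label{eq:c}
\end{align}
Let $v=\Im z$. By Remark \ref{rem:ST} and \textbf{T5}, we have $|h_{rn}|,|g_{rn}|\le C_0/v$ and $\Im y_{rn}\ge0$. Consider any subsequence along which the bounded sequence $(\bh_n,\by_n)$ converges, say to $(\bh,\by)$. Imaginary parts in (\ref{eq:a}) give
$$\Im h_{rn}\ge\int\frac{v\lambda_r\,dH_n(\bl)}{|z|^2(1+C_0\|\bl\|_1/v)^2}+o(1).$$
This integrand is bounded and continuous, so by \textbf{T4} the integral has a positive limit. Thus $\bh\in\C_+^K$. Parts (1) and (2) of Lemma \ref{lem:phi}, applied first to (\ref{eq:b}) and then to (\ref{eq:a}), now give
$$\by=\Phi_{1,G}(c\bh)\in\C_+^K,\qquad\bh=\Phi_{z,H}(\by).$$
So $\bh$ solves (\ref{eq:fixed}). By Theorem \ref{thm:unique} the limit point $(\bh,\by)$ is unique, and hence the whole sequence converges to it. Finally, $(z+\bl^T\bx)^{-1}$ is continuous and bounded by $1/v$ for $(\bl,\bx)\in\R_+^K\times\C_+^K$. Therefore (\ref{eq:c}) gives $\E s_n\to-\int(z+\bl^T\by)^{-1}dH(\bl)$, which is the right side of (\ref{eq:s}).
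\end{proof}

\subsection{Existence of solution under general conditions}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: Reduction to A1.} In each scaling matrix, replace the eigenvalues above $\tau_n$ by $\tau_n$. This preserves \textbf{T3} and \textbf{T5}. By \textbf{T5}, it affects at most $C_0p/\tau_n$ eigenvalues of each $A_r$ and at most $C_0n/\tau_n$ of each $B_r$. So $H_n$ and $G_n$ move by $o(1)$ in total variation, and \textbf{T4} is preserved. Also, $X$ changes by a matrix of rank at most $KC_0(p+n)/\tau_n=o(n)$. Since $s_n(z)=\frac1{pw}\tr R_{11}$, Lemma \ref{lem:conc}(1) shows that $s_n(z)$ changes by $o(1)$, for every realization and every $z$. By Theorem \ref{thm:stieltjes}, we may therefore assume \textbf{A1}.

\textbf{Step 2: The limits are Stieltjes transforms.} By Theorems \ref{thm:unique} and \ref{thm:exist}, equation (\ref{eq:h}) has exactly one solution $\bh(z)=\lim\bh_n(z)$. Each of its coordinates is the Stieltjes transform of a finite measure on $\R_+$, by Remark \ref{rem:ST} and Theorem \ref{thm:stieltjes}. Likewise, $\E F^{S_n}$ converges vaguely to a measure $F$ that satisfies (\ref{eq:s}). This sequence is tight, because
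$$\int t\,d\E F^{S_n}(t)=\frac{\E\|X\|_F^2}{pn}=\sum_{r=1}^K\frac{\tr A_r}p\cdot\frac{\tr B_r}n\le KC_0^2.$$
Hence $F$ is a probability measure.

\textbf{Step 3: Almost sure convergence.} By Lemma \ref{lem:conc}(2) and the Borel--Cantelli lemma, $s_n(z)-\E s_n(z)\to0$ a.s.\ for each $z$. So, almost surely, $s_n\to s_F$ on a countable dense subset of $\C_+$. Theorem \ref{thm:stieltjes} gives $F^{S_n}\xrightarrow{d}F$.
\end{proof}

\section{Relaxation of the moment requirement}\label{sec:lindeberg}

\begin{theorem}
Theorem \ref{thm:main} remains true if the $2+\eta_0$ moment bound in \textbf{T2} is replaced by Lindeberg's condition: for every $\delta>0$,
$$\frac1{n^2}\sum_{r,i,j}\E\Big[|z_{ij}^{(r)}|^2\,\mathbf{1}_{\{|z_{ij}^{(r)}|>\delta\sqrt n\}}\Big]\to0.$$
\end{theorem}

\begin{proof}
The moment bound was used only to show that $\varepsilon_n\to0$. Since $\psi(t)\le\delta t^2+t^2\mathbf{1}_{\{t>\delta\}}$, Lindeberg's condition gives $\limsup\varepsilon_n\le Kc\delta$ for every $\delta>0$.
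\end{proof}

In particular, a finite variance suffices when all the innovations have one fixed distribution.

\appendix

\section{Some basic results}\label{app:basic}

For a square matrix, write $\Im M=(M-M^*)/(2\mathrm{i})$. We use the following elementary facts.
\begin{itemize}
\item[\textbf{R0}:] $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$.
\item[\textbf{R1}:] If $\Im M\succeq\beta I$ with $\beta>0$, then $M$ is invertible and $\|M^{-1}\|\le1/\beta$. In particular, $R=(W-wI)^{-1}$ satisfies $\|R\|\le1/\beta$ for any Hermitian $W$. Also, $\Im R=\beta RR^*\succeq0$.
\item[\textbf{R2}:] $|\tr M|\le\|M\|_*\le\operatorname{rank}(M)\|M\|$. The norm $\|MN\|_*$ is at most each of $\|M\|\,\|N\|_*$, $\|M\|_*\|N\|$ and $\|M\|_F\|N\|_F$. A block of $M$ has nuclear norm at most $\|M\|_*$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $R$ be as in (\ref{eq:dilation}), let $M\neq0$ be a non-random matrix of order $p+n$, and put $f=\frac1n\tr(MR)$.
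\begin{enumerate}
\item[(1)] If $X$ changes by a matrix of rank at most $k$, then $f$ changes by at most $4k\|M\|/(n\beta)$.
\item[(2)] If the innovations are independent, then for $t>0$,
$$\mathbb{P}(|f-\E f|\ge t)\le4\exp\bigg(-\frac{n\beta^2t^2}{16K\|M\|^2}\bigg),\qquad\text{and hence}\qquad\E|f-\E f|\le\frac{8\sqrt{\pi K}\,\|M\|}{\beta\sqrt n}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The change in $W$ has rank at most $2k$. By \textbf{R0} and \textbf{R1}, the change in $R$ has rank at most $2k$ and norm at most $2/\beta$. Now use \textbf{R2}.

(2) The matrices $Z_1,\dots,Z_K$ have $Kn$ independent columns in all. Changing one of them changes $X$ by a matrix of rank at most one. Apply (1) and Theorem \ref{thm:mcd} to $\Re f$ and $\Im f$ at level $t/\sqrt2$. Integration over $t$ gives the second bound.
\end{proof}

\section{Proof of Theorem \ref{thm:DE}}\label{app:DE}

\begin{lemma}\label{lem:resample}
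\textbf{(Resampling):} Let $W=\sum_\alpha W_\alpha$ be a finite sum of independent Hermitian random matrices with mean zero and finite second moments, and let $(W'_\alpha)$ be an independent copy of $(W_\alpha)$. Let $R=(W-wI)^{-1}$ with $\beta=\Im w>0$. Then, with $\psi$ as in (\ref{eq:eps}),
$$\Big\|I+w\E R+\sum_\alpha\E[W'_\alpha RW'_\alpha R]\Big\|_*\le8(\beta^{-2}+\beta^{-3})\sum_\alpha\E\,\psi(\|W_\alpha\|_*).$$
\end{lemma}

\begin{proof}
Fix $\alpha$. Let $\Delta=W'_\alpha-W_\alpha$ and $R_\alpha=(W+\Delta-wI)^{-1}$. Exchanging $W_\alpha$ with $W'_\alpha$ shows that $\E[W_\alpha R]=\E[W'_\alpha R_\alpha]$. By \textbf{R0},
$$R_\alpha=R-R\Delta R_\alpha=R-R\Delta R+R\Delta(R-R_\alpha).$$
Multiply on the left by $W'_\alpha$ and take expectations. Since $W'_\alpha$ is centered and independent of $(W_\alpha,R)$, both $\E[W'_\alpha R]$ and $\E[W'_\alpha RW_\alpha R]$ vanish. What remains is
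\begin{equation}\label{eq:swap}
\E[W_\alpha R]+\E[W'_\alpha RW'_\alpha R]=\E[W'_\alpha R\Delta(R-R_\alpha)].
\end{equation}
Let $m=\max(\|W_\alpha\|_*,\|W'_\alpha\|_*)$. Then $\|\Delta\|\le2m$, and $\|R-R_\alpha\|\le\min(2/\beta,2m/\beta^2)$ by \textbf{R0} and \textbf{R1}. So the right side of (\ref{eq:swap}) has nuclear norm at most
$$4(\beta^{-2}+\beta^{-3})\,\E\psi(m)\le8(\beta^{-2}+\beta^{-3})\,\E\psi(\|W_\alpha\|_*).$$
Sum over $\alpha$ and use $WR=I+wR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DE}]
Write $\tau=\tau_n$, and let $C$ denote constants that depend only on $z$, $K$ and $\sup_nc_n$. For $\alpha=(r,i,j)$, let $\xi_\alpha=z_{ij}^{(r)}$, let $a_\alpha$ be the $i^{th}$ column of $A_r^{1/2}$, and let $b_\alpha$ be the $j^{th}$ column of $B_r^{1/2}$. Then $X=\sum_\alpha\xi_\alpha a_\alpha b_\alpha^*$, so the matrix $W$ of (\ref{eq:dilation}) is the sum of the independent centered matrices
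$$W_\alpha=\frac1{\sqrt n}\begin{pmatrix}0&\xi_\alpha a_\alpha b_\alpha^*\\\bar\xi_\alpha b_\alpha a_\alpha^*&0\end{pmatrix},\qquad\text{with}\quad\|W_\alpha\|_*\le\frac{2\tau|\xi_\alpha|}{\sqrt n}.$$
Since $\psi$ is increasing and $\psi(2\tau t)\le8\tau^3\psi(t)$, the bound in Lemma \ref{lem:resample} is at most $Cn\tau^3\varepsilon_n$.

Next, average over the copies with $R$ held fixed. With $\kappa_\alpha=\E\xi_\alpha^2$, so that $|\kappa_\alpha|\le1$, block multiplication gives
$$\sum_\alpha\E[W'_\alpha RW'_\alpha\mid R]=\frac1n\sum_\alpha\begin{pmatrix}(b_\alpha^*R_{22}b_\alpha)\,a_\alpha a_\alpha^*&\kappa_\alpha(b_\alpha^*R_{21}a_\alpha)\,a_\alpha b_\alpha^*\\\bar\kappa_\alpha(a_\alpha^*R_{12}b_\alpha)\,b_\alpha a_\alpha^*&(a_\alpha^*R_{11}a_\alpha)\,b_\alpha b_\alpha^*\end{pmatrix}=\Sigma+T,$$
where $\Sigma$ is the block diagonal part and $T$ is the rest. Summing over $i$ and $j$, we get
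\begin{equation}\label{eq:sigma}
\Sigma=\frac1n\sum_{r=1}^K\diag\big(\tr(B_rR_{22})\,A_r,\ \tr(A_rR_{11})\,B_r\big).
\end{equation}

\textbf{The term $T$ is negligible.} Its upper block is $\frac1n\sum_rA_r^{1/2}D_rB_r^{1/2}$, where
$$(D_r)_{ij}=\kappa_{(r,i,j)}\,(B_r^{1/2}R_{21}A_r^{1/2})_{ji},\qquad\text{so that}\quad\|D_r\|_F\le\tau\|R\|_F.$$
The lower block is similar. Hence $\|T\|_F\le2K\tau^2\|R\|_F/n$. As $\|R\|_F^2\le(p+n)/\beta^2$, \textbf{R2} gives $\|TR\|_*\le C\tau^2$.

\textbf{The term $\Sigma$ may be replaced by its mean.} Lemma \ref{lem:conc}(2), applied to the $2K$ traces in (\ref{eq:sigma}), gives $\E\|\Sigma-\E\Sigma\|\le C\tau^2/\sqrt n$. As $\|R\|_*\le(p+n)/\beta$, we get $\|\E[(\Sigma-\E\Sigma)R]\|_*\le C\tau^2\sqrt n$.

Since $\varepsilon_n\ge n^{-1/2}$ and $\tau\ge1$, both errors are at most $Cn\tau^3\varepsilon_n$. Lemma \ref{lem:resample} therefore yields
$$\|I+(wI+\E\Sigma)\,\E R\|_*\le Cn\tau^3\varepsilon_n.$$
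Because $\Im R\succeq0$, the traces in (\ref{eq:sigma}) have non-negative imaginary parts. So $\Im\E\Sigma\succeq0$, and \textbf{R1} gives $\|(wI+\E\Sigma)^{-1}\|\le1/\beta$. Multiplying by this inverse, we obtain
$$\|\E R+(wI+\E\Sigma)^{-1}\|_*\le Cn\tau^3\varepsilon_n.$$
Finally, $R_{11}=wQ$ and $R_{22}=w\tilde Q$, so $\E\Sigma=w\diag\big(\sum_rg_{rn}A_r,\ c_n\sum_rh_{rn}B_r\big)$. The two diagonal blocks of the last inequality, divided by $w$, are the assertion of the theorem.
\end{proof}

\end{document}
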